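# RELATIONS BETWEEN GALERKIN AND NORM-MINIMIZING RESIDUALS AFTER LOSS OF ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cullum and Greenbaum showed that the residual norms of a Galerkin method are determined by those of the companion norm-minimizing method. They also estimated, to first order, the effect of roundoff on this relation for the Lanczos and MINRES algorithms. We extend the relation to an arbitrary set of unit basis vectors, with an exact correction term. This gives nonasymptotic bounds for the modified Gram–Schmidt Arnoldi, symmetric Lanczos, and bidiagonalization processes, however much orthogonality is lost. The bounds hold while the projected residuals are above roundoff level relative to the coefficient vectors. Our main result concerns nonsingular symmetric systems $Ax=b$. Let $\epsilon$ bound the local errors, let $\kappa$ be a joint condition number of $A$ and the extended tridiagonal matrix, and suppose $k\epsilon\kappa\le 1/8$. For iterates formed exactly from the computed Lanczos quantities, the defect in the relation at step $k$ is $O(c_k\sqrt{\min(k,\kappa)}\,\epsilon\kappa\|b\|/\|r_k\|)$, until the MINRES residual $r_k$ falls to order $\sqrt{\min(k,\kappa)}\,\epsilon\kappa\|b\|$. Here $1/c_k$ is the relative height of the Galerkin peak, and the square tridiagonal matrices may be arbitrarily ill conditioned. Within the local error model, the bound is attained up to an absolute constant by examples with $k=O(\kappa)$. A weaker bound includes the errors of backward stable projected solves.

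**Key words.** Lanczos, MINRES, GMRES, bidiagonalization, peaks and plateaus, finite precision arithmetic

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Krylov methods for a linear system

$$Ax=b \tag{1}$$

often come in pairs, such as Arnoldi/GMRES and Lanczos/MINRES. The first member imposes a Galerkin condition and has residuals $\check r_k$. The second minimizes the residual norm and has residuals $r_k$. Building on Brown [3], Cullum and Greenbaum [6] proved that the *defect*

$$D_k\equiv\left(\frac{\|r_k\|}{\|\check r_k\|}\right)^2+\left(\frac{\|r_k\|}{\|r_{k-1}\|}\right)^2-1 \tag{2}$$

vanishes in exact arithmetic. Peaks in one convergence curve therefore correspond to plateaus in the other. The relation has since been extended to block methods [13], and Chen and Meurant [5] used it to show that $\min_{j\le k}\|\check r_j\|\le\sqrt{k+1}\,\|r_k\|$. These results assume an orthonormal basis.

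Computed Lanczos vectors are far from orthonormal, and Theorem 4 of [6] addresses this case. It is a first-order expansion based on Greenbaum's construction [8] of a larger problem on which the computed recurrence is exact. Its error terms contain two parameters of that construction, the order of $A$, the factor $\|A^{-1}\|^2$, and the reciprocal of a Lanczos coefficient. The conclusion drawn in [6] is that the relation survives if the tridiagonal matrices are well conditioned and MINRES is not close to stagnation. High peaks violate both conditions.

The backward error theory has advanced since then through the work of Paige [16, 17], Chen [4], and Knyazev [12]. In particular, [4] gives a larger problem whose distance from a direct sum of copies of $A$ is linear in the local error and polynomial in $k$. The map from that problem back to the original space has norm $\sqrt{k+1}$ [12], so by itself it does not equate the two residual norms. Closer in spirit to our approach are the local orthogonality estimates of Strakoš and Tichý [21] and of Bake, Carson, and Ma [1], which concern conjugate gradients for positive definite systems. For bidiagonalization, the finite precision relation is used in [11], and the corresponding local orthogonality is taken as a hypothesis in [19]. We know of no earlier determination of the worst-case size of $D_k$.

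We work directly with the computed basis. Let $A$ be symmetric and nonsingular, and let $\epsilon$ bound the relative local errors of the Lanczos process. Let $\kappa$ be $\|A\|$ divided by the smaller of the least singular values of $A$ and of the $k+1$ by $k$ tridiagonal matrix. If $k\epsilon\kappa\le1/8$ and the Galerkin iterate exists, we prove that

$$|D_k|\le C\,s_kc_k\,\frac{\sqrt{\min(k,\kappa)}\;\epsilon\kappa\|b\|}{\|r_k\|}, \tag{3}$$

provided the fraction is below an absolute constant. Here $C$ is absolute, and $s_k,c_k$ are the moduli of the sine and cosine of the $k$th Givens rotation. If $20k^2\epsilon\operatorname{cond}(A)\le1$, then $\kappa\le2\operatorname{cond}(A)$ and the condition $k\epsilon\kappa\le 1/8$ is automatic.

The bound (3) has no remainder term and does not involve the conditioning of the square tridiagonal matrices. It improves on a plateau, where $c_k$ is small. Within the local error model it is attained, up to a constant, by examples with $k=O(\kappa)$ whose basis is exactly orthonormal. In this worst-case sense, loss of orthogonality costs only a constant factor.

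In §2 we extend the relation to nonorthogonal bases. The extension is applied to Arnoldi/GMRES in §3, and to Lanczos/MINRES and bidiagonalization in §4, where $A$ may be singular. The bound (3) is proved in §5, and its sharpness in §6. Up to that point the iterates are formed exactly from the computed basis and coefficients. In §7 we add the errors made in forming them, at the price of a weaker bound.

## 2. Linear systems and least squares in a nonorthogonal basis.

All quantities are real, and $\|\cdot\|$ is the Euclidean or spectral norm. We regard $\mathbb R^j$ as a subspace of $\mathbb R^{j+1}$ by appending a zero. The $i$th component of $w$ is $w(i)$. The vectors $w_{\le i}$, $w_{>i}$, and $w_{\ge i}$ retain the indicated components of $w$ and are zero elsewhere.

Let $H$ be a $k+1$ by $k$ upper Hessenberg matrix with nonzero subdiagonal entries, and let $H_j$ be its leading $j$ by $j$ block. Fix $\beta>0$ and put $z(y)=\beta e_1-Hy$. For $0\le j\le k$, let $y_j$ minimize $\|z(y)\|$ over $\mathbb R^j$, and set

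$$z_j=z(y_j),\qquad \phi_j=\|z_j\|>0,\qquad q_j=z_j/\phi_j .$$

The vector $z_j$ spans the orthogonal complement in $\mathbb R^{j+1}$ of the first $j$ columns of $H$, and $z_j(1)=\phi_j^2/\beta$. Hence

$$(z_j)_{\le i}=(\phi_j/\phi_{i-1})^2\,z_{i-1},\qquad 1\le i\le j+1. \tag{4}$$

If $H_j$ is nonsingular, let $\check y_j=H_j^{-1}\beta e_1$ and $\psi_j=\|z(\check y_j)\|$. The vector $z(\check y_j)$ is then a multiple of $e_{j+1}$. If $H_j$ is singular, put $\psi_j=\infty$. Finally, let $s_k=\phi_k/\phi_{k-1}$ and $c_k=\phi_k/\psi_k$.

Call $y\in\mathbb R^k$ *admissible* if $z(y)$ is orthogonal to the first $k-1$ columns of $H$. In that case $z(y)_{\le i}$ is a multiple of $q_{i-1}$ for $1\le i\le k$. The admissible vectors form a line containing $y_{k-1}$, $y_k$, and $\check y_k$. Since $z_{k-1}\perp z(\check y_k)$, minimizing along this line gives the known relations [6, 22]

$$s_k^2+c_k^2=1,\qquad y_k=s_k^2y_{k-1}+c_k^2\check y_k . \tag{5}$$

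If $H_k$ is singular, then $c_k=0$ and $y_k=y_{k-1}$ [3]. In both cases $|q_k(k+1)|=c_k$.

Now let $V=(v_1,\dots,v_{k+1})$ have unit columns, not necessarily independent, and write

$$V^TV=I+U+U^T, \tag{6}$$

with $U$ strictly upper triangular. Thus $Ue_1=0$, and $U$ maps $\mathbb R^j$ into $\mathbb R^{j-1}$.

**THEOREM 1.** *Let $X$ be any $k$ by $k$ matrix whose last row is zero, and put $E=HX-UH$. If $y$ and $y'$ are admissible, $z=z(y)$, and $z'=z(y')$, then*

$$(Vz)^T(Vz')=z^Tz'+z^TEy'+z'^TEy. \tag{7}$$

*Proof.* Since $Ue_1=0$, we have $Uz'=-UHy'=Ey'-HXy'$. The vector $HXy'$ is a combination of the first $k-1$ columns of $H$, so it is orthogonal to $z$. Therefore $z^TUz'=z^TEy'$, and likewise $z'^TUz=z'^TEy$. Now use (6). □

Thus $U$ need not be small. It suffices that $UH$ be close to a matrix of the form $HX$.

To pass to true residuals, let $r(y)$ be an affine function of $y$. Put $r_j=r(y_j)$ and $\check r_j=r(\check y_j)$, and define $D_k$ by (2).

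**THEOREM 2.** *Suppose that a function $\omega$ satisfies*

$$\|r(y)-Vz(y)\|\le\omega(y),\qquad |z(y')^TEy|\le\|z(y')\|\,\omega(y) \tag{8}$$

*for all admissible $y,y'$. Then, for every admissible $y$,*

$$\big|\,\|r(y)\|-\|z(y)\|\,\big|\le3\omega(y). \tag{9}$$

*If in addition $H_k$ is nonsingular and $\eta\equiv\max\{\omega(y_{k-1})/\phi_{k-1},\ \omega(\check y_k)/\psi_k\}\le1/30$, then*

$$|D_k|\le13\,s_kc_k\,\eta . \tag{10}$$

*Proof.* By (7) and (8), $|\,\|Vz\|^2-\|z\|^2|\le2\|z\|\omega(y)$. Hence

$$\|z\|-2\omega(y)\le\|Vz\|\le\|z\|+\omega(y),$$

and (9) follows. Write $s=s_k$ and $c=c_k$, and define

$$\lambda=\frac{\|r_{k-1}\|}{\phi_{k-1}},\qquad \mu=\frac{\|\check r_k\|}{\psi_k},\qquad \gamma=\frac{r_{k-1}^T\check r_k}{\phi_{k-1}\psi_k}.$$

The inequalities just proved place $\lambda$ and $\mu$ in $[1-3\eta,1+2\eta]$. In particular, both are at least $0.9$. Since $z_{k-1}\perp z(\check y_k)$, relations (7) and (8) also give

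$$|\gamma|\le2\eta+2\eta(1+\eta)+\eta^2\le4.1\eta.$$

By (5), $\|r_k\|^2=\phi_k^2(s^2\lambda^2+c^2\mu^2+2sc\gamma)$. Multiply this by

$$\|r_{k-1}\|^{-2}+\|\check r_k\|^{-2}=\phi_k^{-2}(s^2/\lambda^2+c^2/\mu^2)$$

to obtain

$$D_k=s^2c^2\left(\frac\lambda\mu-\frac\mu\lambda\right)^2+2sc\gamma\left(\frac{s^2}{\lambda^2}+\frac{c^2}{\mu^2}\right). \tag{11}$$

Now $|\lambda/\mu-\mu/\lambda|\le100\eta/9$ and $sc\le1/2$. Hence $|D_k|\le sc\,(62\eta^2+10.2\eta)\le13sc\,\eta$. □

For an exact orthonormal basis we may take $X=0$ and $\omega=0$, which recovers the identity of [6].

The factor $c_k$ in (10) matters at a peak. Suppose $\|\check r_k\|$ is predicted from $\|r_k\|$ and $\|r_{k-1}\|$ by setting $D_k=0$. By (10), the relative error of the prediction is $O(\eta/c_k)$ when $\eta/c_k$ is small. Estimating the three norms separately, as in [6], gives only $O(\eta/c_k^2)$.

In the applications the initial guess is zero, and the process runs for $k$ steps without breakdown, underflow, or overflow. The matrix $H$ holds the computed coefficients, and $\beta$ is the computed norm of $b$. The computed basis vectors are $\tilde v_j$, and

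$$v_j=\tilde v_j/\|\tilde v_j\|,\qquad r(y)=b-A(\tilde v_1,\dots,\tilde v_k)\,y .$$

**LEMMA 1.** *Suppose that $E$ is upper triangular with $|E_{ij}|\le2\epsilon\|A\|$, and that*

$$\|r(y)-Vz(y)\|\le\epsilon\,(\beta+\|A\|\,\|y\|_1)\qquad\text{for all }y\in\mathbb R^k. \tag{12}$$

*Then $\|E\|\le2k\epsilon\|A\|$, and* (8) *holds with*

$$\omega(y)=\epsilon\,(\beta+2k\|A\|\,\|y\|). \tag{13}$$

*Proof.* The matrix $E$ has at most $k^2$ nonzero entries, and $\|y\|_1\le\sqrt k\,\|y\|$. □

With this choice, $\eta$ is small as long as $\|z(y)\|/(\beta+\|A\|\|y\|)$ is well above $k\epsilon$ for $y=y_{k-1}$ and $y=\check y_k$. In exact arithmetic this quotient is the normwise backward error of the iterate.

## 3. The Arnoldi and GMRES algorithms.

Let $A$ have order $N$ and let $u$ be the unit roundoff. Assume that each product $Av$ is computed with error at most $\epsilon_A\|A\|\|v\|$.

**THEOREM 3.** *Suppose the Arnoldi basis is computed by modified Gram–Schmidt without reorthogonalization, and $kNu+\epsilon_A$ is below a suitable absolute constant. Then Theorem 2 applies with $\omega$ given by* (13) *and $\epsilon=O(kNu+\epsilon_A)$.*

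*Proof.* Fix $j\le k$. Let $w_0$ be the computed product $A\tilde v_j$, and let $w_i$ be the computed vector after $i$ orthogonalization steps. The standard bounds for inner products, vector updates, and normalization [10] give $\|\tilde v_i-v_i\|=O(Nu)$ and

$$h_{ij}=v_i^Tw_{i-1}+O(Nu)\|w_{i-1}\|,\qquad w_i=w_{i-1}-h_{ij}v_i+O(Nu)\|w_{i-1}\|,$$

$$w_j=h_{j+1,j}v_{j+1}+O(Nu)\|w_j\|.$$

Thus $\|w_i\|\le(1+O(Nu))\|w_{i-1}\|$, so every $w_i$ is $O(\|A\|)$. It follows that $v_i^Tw_i=O(Nu)\|A\|$ for $1\le i\le j$, and that

$$w_i=\sum_{l=i+1}^{j+1}h_{lj}v_l+O(kNu)\|A\|,\qquad 0\le i\le j.$$

The case $i=0$, together with $\|b-\beta v_1\|=O(Nu)\beta$, gives (12). For $1\le i\le j$, multiplication by $v_i^T$ gives $(UH)_{ij}=O(kNu)\|A\|$. Since $UH$ is upper triangular, Lemma 1 applies with $X=0$. □

The estimate of $UH$ goes back to Björck [2]. The accuracy of the GMRES residual itself has been studied in detail in [9, 18]. What Theorem 3 adds is the bound (10) on the defect.

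## 4. Symmetric Lanczos and bidiagonalization.

### 4.1. The Lanczos and MINRES algorithms.

Let $A$ be symmetric. We write $T$ in place of $H$. It is tridiagonal, with diagonal entries $\alpha_j$ and off-diagonal entries $\rho_{j+1}>0$, and its leading block $T_k$ is symmetric. With $v_0=0$, define $F=(f_1,\dots,f_k)$ by

$$Av_j=\rho_jv_{j-1}+\alpha_jv_j+\rho_{j+1}v_{j+1}+f_j . \tag{14}$$

We say that the computation has *local error $\epsilon$* if (12) holds and

$$\|f_j\|\le\epsilon\|A\|,\qquad \rho_{j+1}|v_j^Tv_{j+1}|\le\epsilon\|A\|\quad(1\le j\le k),\qquad \|T\|\le2\|A\|. \tag{15}$$

Nothing is assumed about $v_i^Tv_j$ for $|i-j|>1$.

The standard implementation has this property. Let $\epsilon_0=(N+n_A\|\,|A|\,\|/\|A\|)u$, where $n_A$ is the largest number of nonzeros in a row of $A$, and let $k\epsilon_0$ be sufficiently small. Paige [15] proved the following for the computed vectors:

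- The residual of the three-term recurrence and the product $\rho_{j+1}\tilde v_j^T\tilde v_{j+1}$ are $O(\epsilon_0)\|A\|$.
- The vectors satisfy $\|\tilde v_j\|=1+O(\epsilon_0)$.
- The coefficients satisfy $\|Te_j\|^2=\|A\tilde v_j\|^2+O(j\epsilon_0)\|A\|^2$.

Since $\|T\|\le\sqrt3\max_j\|Te_j\|$, these facts give (12) and (15) with $\epsilon=O(\epsilon_0)$.

Take for $X$ the leading $k$ by $k$ block of $U$, so that $Ey=TUy-UTy$ for $y\in\mathbb R^k$. The next identity is also due to Paige.

**LEMMA 2** (see [15]). *The matrix $E$ is upper triangular, with*

$$E_{ij}=v_i^Tf_j-f_i^Tv_j\quad(i<j),\qquad E_{jj}=\rho_jv_{j-1}^Tv_j-\rho_{j+1}v_j^Tv_{j+1}. \tag{16}$$

*Proof.* The entries on and below the diagonal follow by direct multiplication. For $i<j-1$, equation (14) gives $(TU)_{ij}=(Av_i-f_i)^Tv_j$ and $(UT)_{ij}=v_i^T(Av_j-f_j)$. For $i=j-1$, the same formulas hold after subtracting $\rho_j$ from both right-hand sides. Take the difference and use $A=A^T$. □

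Lemmas 1 and 2 yield the following result at once.

**THEOREM 4.** *For any symmetric $A$, possibly indefinite or singular, and any Lanczos computation with local error $\epsilon$, Theorem 2 applies with $\omega$ given by* (13). *In particular,*

$$\big|\,\|r_k\|-\phi_k\big|\le3\epsilon\,(\beta+2k\|A\|\,\|y_k\|).$$

### 4.2. Bidiagonalization.

For a rectangular matrix $A$, apply the Lanczos process to

$$B=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}\quad\text{with right-hand side}\quad\begin{pmatrix}b\\0\end{pmatrix}.$$

The basis vectors occupy the two blocks alternately and all $\alpha_j$ vanish, in floating point as in exact arithmetic. Hence $T_{2k}$ is nonsingular, $T_{2k-1}$ is singular, and $y_{2k-1}=y_{2k-2}$.

The matrix $T$ maps even-numbered coordinates to odd-numbered ones and conversely. So the odd-numbered components of $y_{2k}$ and $\check y_{2k}$ vanish, and the corresponding residuals have the form $(b-Ax,\,0)$. These vectors $x$ are the $k$th SQMR and BLanczos iterates of [6], also known as the LSQR and CRAIG iterates.

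The defect for this pair at step $k$ is therefore $D_{2k}$. Theorem 4, applied to $B$, bounds it whenever $\eta\le1/30$. The corresponding result in [6, §7] requires $A$ to be square and well conditioned. Here $A$ may be rank deficient and the system inconsistent.

## 5. An a priori bound for Lanczos/MINRES.

Throughout this section $A$ is symmetric and nonsingular, and the computation has local error $\epsilon$. Define

$$\kappa=\frac{\|A\|}{\min\{\sigma_{\min}(A),\sigma_{\min}(T)\}},\qquad \nu=\min\{\sqrt k,\;4\sqrt\kappa\}. \tag{17}$$

We scale $A$ and $T$ so that $\|A\|=1$. This changes neither $\kappa$ nor the residuals.

The first lemma compares $\kappa$ with $\operatorname{cond}(A)$. Estimates of this kind follow from the backward error models in [4, 8]. We give a direct proof with an explicit constant, using the identity that underlies Paige's augmentation [16].

**LEMMA 3.** *We have $\sigma_{\min}(T)\ge\sigma_{\min}(A)-5k(k+1)\epsilon$. In particular, if $20k^2\epsilon\operatorname{cond}(A)\le1$, then $\kappa\le2\operatorname{cond}(A)$ and $k\epsilon\kappa\le1/8$.*

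*Proof.* Let $\tau_j$ be the smaller of $\sigma_{\min}(A)$ and the least singular value of the first $j$ columns of $T$, with $\tau_0=\sigma_{\min}(A)$. By (6),

$$\|(I+U)w\|^2=\|Vw\|^2+\|Uw\|^2\quad\text{for all }w.$$

Write $a\in\mathbb R^j$ as $a=(I+U)x$ with $x\in\mathbb R^j$. Then $\|Ux\|\le\|a\|$, and so $\|x\|\le2\|a\|$. Since $Ta=(I+U)Tx+Ex$ and $Ux\in\mathbb R^{j-1}$,

$$\|Ta\|\ge\left\|\begin{pmatrix}AVx-Fx\\ TUx-Ex\end{pmatrix}\right\|-\|Ex\|\ge\tau_{j-1}\|a\|-\|Fx\|-2\|Ex\|.$$

Here $\|Fx\|\le j\epsilon\|x\|$ and $\|Ex\|\le2j\epsilon\|x\|$. Hence $\tau_j\ge\tau_{j-1}-10j\epsilon$. Summing over $j$ proves the first assertion, and the second follows. □

The next lemma shows that $V$ nearly preserves the length of $z_j$, no matter how small $\phi_j$ has become. The summation in its proof is the usual argument for the weighted Hardy inequality [14].

**LEMMA 4.** *For $0\le j\le k$ we have $|q_j^TUq_j|\le4j\epsilon\kappa$, and hence $|\,\|Vq_j\|^2-1|\le8j\epsilon\kappa$.*

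*Proof.* Put $z=z_j$ and $y=y_j$. As in the proof of Theorem 1, $z^TUz=z^TEy$. For $1\le l\le j$, let $P_l=\|z_{\le l}\|$ and $Y_l=\|y_{\ge l}\|$. By (4), $P_l=\phi_j^2/\phi_{l-1}$. Since $z_{l-1}-z_j$ is orthogonal to $z_j$,

$$Y_l\le\|y_j-y_{l-1}\|\le\kappa\|z_{l-1}-z_j\|\le\kappa\phi_{l-1}.$$

Thus $P_lY_l\le\kappa\phi_j^2$. Omitting terms with $y(l)=0$, we have the telescoping estimates

$$\sum_{i\le l}\frac{z(i)^2}{P_i}\le2P_l,\qquad \sum_{l\ge i}\frac{y(l)^2}{Y_l}\le2Y_i.$$

Consequently

$$\sum_{i\le l\le j}|z(i)y(l)|\le\frac12\sum_{i\le l\le j}\left(\frac{z(i)^2Y_l}{P_i}+\frac{y(l)^2P_i}{Y_l}\right)\le2\sum_{l=1}^jP_lY_l\le2j\kappa\phi_j^2 .$$

The result follows because $E$ is upper triangular with entries of modulus at most $2\epsilon$. □

When $k\epsilon\kappa\le1/8$, we therefore have

$$\|E\|\le\frac1{4\kappa},\qquad\|F\|\le\frac1{8\kappa},\qquad|q_j^TUq_j|\le\frac12,\qquad\|Vq_j\|\le\sqrt2 . \tag{18}$$

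For admissible $y$, put $\ell(y)=\kappa(\beta+\|z(y)\|)$, so that $\|y\|\le\ell(y)$. We next bound the partial sums of $Vy$ without using $\|V\|$, for which only the bound $\sqrt{k+1}$ is available.

**LEMMA 5.** *If $k\epsilon\kappa\le1/8$ and $y$ is admissible, then $\|Vy_{\le i}\|\le5\ell(y)$ for $1\le i\le k$.*

*Proof.* Write $z=z(y)$ and $\ell=\ell(y)$. There is an orthogonal decomposition

$$y_{\le i}=tq_{i-1}+w,\qquad w=Ta,\quad a\in\mathbb R^{i-1},$$

in which $|t|\le\ell$, $\|w\|\le\ell$, and $\|a\|\le\kappa\ell$. By (18) it suffices to prove $\|Vw\|\le3.2\ell$. For $i=1$ we have $w=0$, so let $i\ge2$.

The vector $Ua$ lies in $\mathbb R^{i-2}$. Hence $TUa$ lies in $\mathbb R^{i-1}$ and is orthogonal to $q_{i-1}$. By the symmetry of $T_k$,

$$w^TTUa=y^TTUa=(Ty)^TUa.$$

Since $Uw=TUa-Ea$ and $Ty=\beta e_1-z$, it follows that

$$w^TUw=\beta e_1^TUa-z^TUa-w^TEa. \tag{19}$$

For the first term in (19), note that $e_1^TUa=v_1^TVa-a(1)$ and $Va=A^{-1}(Vw+Fa)$. By (18),

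$$|\beta e_1^TUa|\le\kappa\beta\left(\|Vw\|+\tfrac98\ell\right).$$

In the second term we may replace $z$ by $z_{\le i-1}$, which is a multiple of $q=q_{i-2}$. Decompose $a=t'q+Ta'$ with $a'\in\mathbb R^{i-2}$, so that $|t'|\le\|a\|$ and $\|a'\|\le\kappa\|a\|$. Because $q^TTUa'=0$,

$$|q^TUa|=|t'q^TUq-q^TEa'|\le\tfrac34\|a\|.$$

Hence $|z^TUa|\le\frac34\kappa\|z\|\ell$.

The third term has modulus at most $\ell^2/4$. Adding the three bounds gives $|w^TUw|\le\ell\|Vw\|+\frac{11}8\ell^2$, and so

$$\|Vw\|^2=\|w\|^2+2w^TUw\le2\ell\|Vw\|+\tfrac{15}4\ell^2 .$$

Therefore $\|Vw\|\le(1+\sqrt{19}/2)\,\ell<3.2\ell$. □

The last lemma uses the polynomial approximation argument of Demko, Moss, and Smith [7].

**LEMMA 6.** *If $y$ is admissible and $z=z(y)$, then $\|y\|_1\le\nu\ell(y)$ and $\|z_{\le k}\|_1\le\nu\|z\|$.*

*Proof.* The matrix $G=T^TT$ is pentadiagonal, with spectrum in $[\kappa^{-2},4]$. Let $d=\lceil2\kappa\rceil\le3\kappa$. The scaled Chebyshev polynomial $\pi$ of degree $d$ for this interval, with $\pi(0)=1$, satisfies

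$$\|\pi(G)\|\le2\left(\frac{2\kappa-1}{2\kappa+1}\right)^d\le2e^{-2}<\frac13 .$$

Suppose $x\in\mathbb R^k$ and $Gx$ is supported in the first two positions. For $l\ge1$, the vector $x-\pi(G)^lx$ is a polynomial in $G$ of degree $ld-1$ applied to $Gx$. It is therefore supported in the first $2ld$ positions, and $\|x_{>2ld}\|\le3^{-l}\|x\|$. Summing over blocks of length $2d$ gives

$$\|x\|_1\le\tfrac32\sqrt{2d}\,\|x\|\le4\sqrt\kappa\,\|x\|.$$

Since also $\|x\|_1\le\sqrt k\,\|x\|$, we get $\|x\|_1\le\nu\|x\|$. The same argument applies if $Gx$ is supported in the last two positions.

Now $Gy_k=\beta T^Te_1$ is supported in the first two positions, and $G(y-y_k)=-T^Tz$ is supported in the last. Moreover $\|y_k\|\le\kappa\beta$ and $\|y-y_k\|\le\kappa\|z-z_k\|\le\kappa\|z\|$. This proves the first bound.

By admissibility and symmetry, the first $k-1$ components of $Tz_{\le k}$ vanish. So $Gz_{\le k}$ is supported in the last two positions, which proves the second bound. □

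We can now prove the main result. We set $\check r_0=b$ and $\psi_0=\beta$, and interpret $\|\check r_j\|$ as $\infty$ when $T_j$ is singular.

**THEOREM 5.** *Let $A$ be symmetric and nonsingular, and let $k$ Lanczos steps be performed with local error $\epsilon$. With $\kappa$ and $\nu$ as in* (17), *assume $k\epsilon\kappa\le1/8$, and put $\delta=28\,\nu\epsilon\kappa\beta$. Then*

$$\big|\,\|r_k\|-\phi_k\big|\le3\delta. \tag{20}$$

*If $\phi_k\ge30\delta$, then*

$$\left|\;\|r_k\|-\Big(\sum_{j=0}^k\|\check r_j\|^{-2}\Big)^{-1/2}\right|\le6\delta. \tag{21}$$

*If $\phi_k\ge30\delta$ and $T_k$ is nonsingular, then*

$$|D_k|\le13\,s_kc_k\,\delta/\phi_k . \tag{22}$$

*Proof.* Let $y,y'$ be admissible, and put $z'=z(y')$. By (16),

$$z'^TEy=\sum_{j=1}^ky(j)\,f_j^TVz'_{\le j-1}-\sum_{i=1}^kz'(i)\,f_i^TVy_{>i}+\sum_{j=1}^kz'(j)E_{jj}y(j).$$

For $j\ge2$ the vector $z'_{\le j-1}$ is a multiple of $q_{j-2}$, so $\|Vz'_{\le j-1}\|\le\sqrt2\|z'\|$ by (18). By Lemma 5, $\|Vy_{>i}\|\le10\ell(y)$. Lemma 6 now gives

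$$|z'^TEy|\le\epsilon\,(\sqrt2\,\nu+10\nu+2)\,\ell(y)\|z'\|\le14\nu\epsilon\,\ell(y)\|z'\|.$$

By (12) and Lemma 6, we also have $\|r(y)-Vz(y)\|\le2\nu\epsilon\ell(y)$. Thus (8) holds with $\omega(y)=14\nu\epsilon\ell(y)$. Since $\|z(y)\|\ge\phi_k$ and $\beta\ge\phi_k$,

$$\frac{\omega(y)}{\|z(y)\|}\le\frac{\delta}{\phi_k}.$$

Theorem 2 yields (20) and (22).

The hypotheses also hold at each earlier step, with values of $\kappa$ and $\nu$ that are no larger. Hence $|\,\|\check r_j\|/\psi_j-1|\le3\delta/\phi_k$ whenever $j\le k$ and $\psi_j$ is finite. For $j=0$ this follows from (12). By (5), $\phi_k^{-2}=\sum_{j=0}^k\psi_j^{-2}$. So the second quantity in (21) is within $3\delta$ of $\phi_k$, and (21) follows from (20). □

Note that (20) bounds the true residual norm on both sides by the estimate $\phi_k$ used in stopping tests. Also, under the hypotheses of (21),

$$\min_{j\le k}\|\check r_j\|\le\sqrt{k+1}\,(\|r_k\|+6\delta).$$

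This is a finite precision form, for symmetric matrices, of the theorem of Chen and Meurant [5], with the same factor.

## 6. Sharpness of the bound.

The following examples show that (22) has the correct dependence on $k$, $\kappa$, and the peak height simultaneously. They are examples in the model (12), (15). We do not claim that a particular floating point arithmetic produces these errors.

**THEOREM 6.** *Let $k=2m+1\ge3$, $K\ge m$, and $h\ge1$. For every sufficiently small $\epsilon>0$ there is a nonsingular symmetric system of order $k+1$, and a Lanczos computation with local error $\epsilon$ and orthonormal basis vectors, such that*

$$\beta=1,\qquad K\le\kappa\le20K,\qquad \phi_k\ge\tfrac12,\qquad\psi_k=h,$$

*and*

$$|D_k|\ge\frac1{64}\,s_kc_k\,\frac{\sqrt k\,\epsilon\kappa\beta}{\phi_k}. \tag{23}$$

*Proof.* Let $J$ be the symmetric tridiagonal matrix of order $k+1$ whose only nonzero diagonal entry is $\alpha_1=1/(hK)$ and whose off-diagonal entries are

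$$\rho_2=m^{-1/2},\qquad\rho_3=\dots=\rho_k=1,\qquad\rho_{k+1}=\sqrt m/K.$$

Let $T$ consist of its first $k$ columns. Put

$$w=m^{-1/2}\sum_{l=1}^m(-1)^le_{2l+1},\qquad A=J+\epsilon\sqrt m\,ww^T,\qquad b=e_1,\qquad\tilde v_j=e_j .$$

Then $\|J\|\le2$, $\|A\|\ge1$, $\|f_j\|\le\epsilon$, and

$$r(y)=z(y)-\epsilon\sqrt m\,(w^Ty)\,w. \tag{24}$$

So (12) and (15) hold.

To bound $\kappa$, let $Jx=g$ with $\|g\|=1$. Then $\|g\|_1\le2\sqrt m\le2K/\sqrt m$. The even-numbered equations, taken from the last to the first, show that

$$|x(k)|,\ |x(k-2)|,\ \dots,\ |x(3)|,\ m^{-1/2}|x(1)|\ \le\ 3K/\sqrt m.$$

The first equation then gives $|x(2)|\le4\sqrt m$. The remaining odd-numbered equations give

$$|x(2)|,\ |x(4)|,\ \dots,\ |x(k-1)|,\ \rho_{k+1}|x(k+1)|\ \le\ 6\sqrt m.$$

Hence $\|x\|^2\le90K^2$. Since $\sigma_{\min}(T)\ge\sigma_{\min}(J)$ and $2\sqrt{90}<20$, we have $\kappa\le20K$ for small $\epsilon$.

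Next, $T_k(e_1+w)=\alpha_1e_1$. The vector

$$p=e_1+w+\alpha_1\sqrt m\sum_{l=1}^m(-1)^le_{2l}$$

is mapped by $T_k$ to a nonzero multiple of $e_k$. It follows that $T_k$ is nonsingular and that

$$z_{k-1}=\phi_{k-1}^2\,p,\qquad\phi_{k-1}^{-2}=\|p\|^2=2+\alpha_1^2m^2\le3,$$

$$\check y_k=hK(e_1+w),\qquad\psi_k=h .$$

Thus $\phi_k^{-2}\le3+h^{-2}\le4$. Also

$$\kappa\ge\frac{\|\check y_k\|}{\|T\check y_k\|}=\frac{\sqrt2\,hK}{\sqrt{1+h^2}}\ge K.$$

Finally, let $\epsilon\to0$ with $m,K,h$ fixed, and use the notation of (11). We have $\lambda,\mu=1+O(\epsilon)$. Since $w^Tz(\check y_k)=0$, $w^T\check y_k=hK$, and $w^Tz_{k-1}=\phi_{k-1}^2$, equation (24) gives

$$\gamma=-\epsilon\sqrt m\,K\phi_{k-1}+O(\epsilon^2).$$

Therefore

$$|D_k|\ge\tfrac2{\sqrt3}\,s_kc_k\,\epsilon\sqrt m\,K-O(\epsilon^2).$$

On the other hand, $\sqrt k\,\kappa\beta/\phi_k\le40\sqrt3\,\sqrt m\,K$. The ratio of the two constants is $1/60$, so (23) holds for small $\epsilon$. □

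In these examples $\nu=\sqrt k$ and $1/(2h)\le c_k\le1/h$, and the hypotheses of Theorem 5 hold for small $\epsilon$. The choice $K=m$ shows that the factor $\kappa^{3/2}$, which (22) gives uniformly in $k$, cannot be lowered either.

## 7. Errors in forming the iterates.

If $T_k$ is nearly singular, the computed solution of the projected system may be far from $\check y_k$. We show that the defect remains small nevertheless.

Let $T_j^{(e)}$ be the leading $j+1$ by $j$ block of $T$. We say that an iterate is *formed with error $\epsilon'$* if it equals $\sum_i\hat y(i)\tilde v_i+g$ with $\|g\|\le\epsilon'\|\hat y\|$, where $\hat y$ is obtained as follows.

- For the MINRES iterate at step $j$, it minimizes $\|\beta e_1+d-(T_j^{(e)}+\Delta)y\|$.
- For the Galerkin iterate at step $k$, it solves $(T_k+\Delta)y=\beta e_1+d$.

The perturbations may differ from one iterate to another, and they satisfy $\|\Delta\|\le\epsilon'\|A\|$ and $\|d\|\le\epsilon'\beta$.

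Givens QR factorization with back substitution, followed by multiplication by the basis, meets these conditions with $\epsilon'$ equal to $u$ times a low-degree polynomial in $k$ [10]. The short recurrence customarily used to update MINRES iterates can commit larger errors [20], and it is not covered.

**THEOREM 7.** *Let $A$ be symmetric and nonsingular, and let the Lanczos computation have local error $\epsilon$ with $k\epsilon\kappa\le1/8$. Let the three iterates in* (2) *be formed with error $\epsilon'$, and put*

$$\theta=\sqrt k\,(\epsilon+\epsilon')\,\kappa\beta/\phi_k .$$

*There are absolute constants $\theta_0,C>0$ such that, if $\theta\le\theta_0$, the defect of their true residuals is at most $C\theta$ in modulus. The matrix $T_k$ may be singular.*

*Proof.* Scale so that $\|A\|=1$, and note that $\epsilon'\kappa\le\theta$.

Consider first the MINRES iterate at step $j\in\{k-1,k\}$, and let $t$ be the residual of the perturbed least squares problem. Then $\|t\|\le2\beta$ and $\|\hat y\|=O(\kappa\beta)$. Let $P$ be the orthogonal projector onto the range of $T_j^{(e)}$. From $T_j^{(e)T}t=-\Delta^Tt$ we get $\|Pt\|\le2\epsilon'\kappa\beta$. Hence

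$$\|T(y_j-\hat y)\|=\|P(t-d+\Delta\hat y)\|=O(\epsilon'\kappa\beta).$$

By (12) and $\|V\|\le\sqrt{k+1}$, the true residual differs from $r_j$ by $O(\theta\phi_k)$. By (20) at step $j$, or by (12) if $j=0$, its norm is $\phi_j(1+O(\theta))$.

For the Galerkin iterate, put $\hat z=z(\hat y)$. Since $\|\hat z\|\ge\phi_k$ and $\beta\ge\phi_k$,

$$\|\hat y\|\le\kappa(\beta+\|\hat z\|)\le2\kappa\beta\|\hat z\|/\phi_k .$$

Also $\hat z_{\le k}=\Delta\hat y-d$, so $\|\hat z_{\le k}\|_1\le3\theta\|\hat z\|$. Together with (12) and the bound on $g$, this shows that both $|\hat z(k+1)|$ and the true residual norm equal $\|\hat z\|(1+O(\theta))$. Since $\phi_k=q_k^T\hat z$ and $|q_k(k+1)|=c_k$, we obtain $\phi_k/\|\hat z\|=c_k+O(\theta)$.

The two ratios in (2) are therefore $c_k+O(\theta)$ and $s_k+O(\theta)$. The result follows from $s_k^2+c_k^2=1$. □

## 8. Conclusions.

The relation between Galerkin and norm-minimizing residuals does not require an orthogonal basis. It is enough that $UH$ be close to $HX$ for some $X$ with zero last row. The modified Gram–Schmidt Arnoldi, symmetric Lanczos, and bidiagonalization processes all retain this property in finite precision.

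For nonsingular symmetric problems with $k\epsilon\kappa\le1/8$, we have bounded the defect caused by the Lanczos process until the residual reaches order $\sqrt{\min(k,\kappa)}\,\epsilon\kappa\|b\|$. The bound holds at peaks of any height, and within the local error model it cannot be uniformly improved by more than a constant factor. When the errors of backward stable projected solves are included, we obtain a bound with $\sqrt k$ in place of $\sqrt{\min(k,\kappa)}$ and without the factor $s_kc_k$.

Theorem 1 also applies to the biconjugate gradient and QMR algorithms. For that pair $E$ need not be small even in exact arithmetic, and we obtain no corresponding bound on the defect of the true residuals.
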